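Claude

*Autonomous unpublished manuscript*

Letter

# Asymptotically Optimal Linear Rates Under an Event Budget for Quantized Convex Optimization Over Directed Networks in Fixed Dimension

Dear Editor,

We determine how fast a network can minimize a sum of convex costs when both the length and the number of its broadcasts are limited. Fix the dimension $m$ and a strongly connected digraph on $n$ agents, which need not be balanced. The agents know the graph and bounds on the minimizer and the subgradients, and local computation is unrestricted. Suppose that the network triggers at most $p\le1$ events per round on average, each carrying $b\ge0$ bits. We prove that the best exponent $\mathcal R$ for which the worst-case error decays like $e^{-\mathcal Rk}$ is

$$\mathcal R=\frac{2+o(1)}{m\gamma}\,p\ln B\qquad\text{as }B=b+\log_2\lceil1/p\rceil+2\to\infty .$$

Here $\gamma\in[n-1,2n-2]$ is a combinatorial constant of the graph. Our algorithm needs neither smoothness nor strong convexity. The converse covers every triggering rule, including randomized ones, and holds even for smooth costs with condition number below two.

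Yuan, Shi, and He [1] combined the zero-gradient-sum method [2] with zooming-in quantization [3] and event triggering. They proved linear convergence for twice continuously differentiable, strongly convex costs on weight-balanced digraphs. Their quantizer has infinitely many levels, their rate depends on the costs, and their theorems do not bound the number of events. They left unbalanced networks and rates under finite-level quantization open.

Linear convergence with finitely many levels is known for smooth, strongly convex costs [4], [5], and [4] allows unbalanced digraphs. Recent methods add event-triggered refinement [6] or momentum [7]. The total number of bits needed for optimization was studied in [8]–[10]. In particular, the cutting-plane method of [10] treats nonsmooth costs with a number of bits logarithmic in the accuracy, so we do not claim the qualitative possibility of a cost-independent linear rate as new. Slowing a given linearly convergent method down to event frequency $p$ yields an exponent proportional to $p$.

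Event triggering can do better, because the time of an event carries information. This effect has been studied in communication complexity [11], [12] and in control [13], [14]. Counting the possible transcripts bounds the exponent by $O(pB)$. To our knowledge, the gap between $p$ and $pB$ has not been closed for distributed optimization. The closest trade-off we know is between rounds and communication for low-dimensional linear programming [15], where silence carries no information.

Our contributions are the following, with the graph and the dimension fixed throughout.

1) We give an algorithm that converges linearly on any strongly connected digraph, for every $b\ge0$ and $p\in(0,1]$, with a cost-independent exponent of order $p\ln B$.

2) We prove a converse with the same leading constant for algorithms whose triggering times depend arbitrarily on the costs. This is the main technical step. It uses pointer chasing and round elimination [16], [17], as does [15], but it must also control what agents learn from the silence of better informed neighbors.

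3) For fixed $b$ and $p\to0$, the optimal exponent therefore has order $p\ln\ln(1/p)$. We also find, to leading order, the least number of events that guarantees error $k^{-a}$ at time $k$.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$. The quantizer $Q$ rounds each coordinate to a nearest integer. $\mathbf H$ is entropy in nats. Constants $C,C_0,C_1,\dots$ and those implicit in $O(\cdot)$ are positive and depend only on $n$ and $m$.

**Preliminaries and algorithm description:** The problem is

$$\min_{x\in\mathbb R^m}F(x)=\sum_{i=1}^nf_i(x),\tag{1}$$

where $n\ge2$ and only agent $i$ knows $f_i:\mathbb R^m\to\mathbb R$. Write $F^*=\min F$.

*Assumption 1:* Each $f_i$ is convex. There are known $r,\Gamma>0$ such that $F$ has a minimizer $x^*\in r\mathbb B$ and all subgradients of each $f_i$ on $r\mathbb B$ have norm at most $\Gamma$.

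*Assumption 2:* The digraph is fixed, strongly connected, and known to the agents.

In round $\kappa=0,1,\dots$, an agent either stays silent or *fires*. Firing is one event. It sends one $b$-bit word to all out-neighbors, who receive it at time $\kappa+1$ and know its sender. The action of agent $i$ and its estimate $x_i(\kappa)$ may be any functions of $f_i$, the time, its receptions so far, and a shared random seed. The error of an algorithm at time $k$ is

$$\varepsilon(k)=\sup\ \max_i\frac{\mathbb E[F(x_i(k))-F^*]}{2n\Gamma r},$$

with the supremum over costs satisfying Assumption 1. For integers $k,E\ge1$, let $\varepsilon^*(k,E,b)$ be the infimum of $\varepsilon(k)$ over algorithms that always use at most $E$ events in rounds $0,\dots,k-1$.

A *schedule* specifies who fires in each round. Let $\leadsto$ be the reflexive and transitive relation generated by $(i,\kappa)\leadsto(i,\kappa+1)$, and by $(i,\kappa)\leadsto(j,\kappa+1)$ whenever $i$ fires in round $\kappa$ and $j$ is an out-neighbor of $i$. Put $T_0(v)=0$ and

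$$T_{t+1}(v)=\min\{\kappa:(i,T_t(i))\leadsto(v,\kappa)\text{ for all }i\},$$

with $\min\emptyset=\infty$. The *level* of $(v,\kappa)$ is the largest $t$ with $T_t(v)\le\kappa$. This is a version of the information level of [18]. The schedule has completed $t$ *sweeps* when all agents have level at least $t$.

We have $T_{t+1}(v)\ge T_t(i)$, strictly if $i\ne v$ and the times are finite. This and induction on the level give three facts.

- (L1) Levels do not decrease along $\leadsto$.
- (L2) At time $\kappa$, levels are at most $\kappa$, and any two differ by at most one.
- (L3) If all levels are at least $t$ at time $\kappa_0$, then level $t'$ in the schedule restarted at $\kappa_0$ implies level at least $t+t'$ in the original schedule.

Let $L(k,E)$ be the largest number of sweeps that can be completed by time $k$ with at most $E$ events. Let $\gamma$ be the infimum of the ratio of events to sweeps over finite schedules with at least one sweep.

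*Lemma 1:* We have $n-1\le\gamma\le2n-2$, with $\gamma=n-1$ if the graph has a directed Hamiltonian cycle. Moreover, $L(k,E)\le E/\gamma$, and $L(k,E)=(1+o(1))E/\gamma$ as $E\to\infty$ with $k\ge E$.

*Proof:* Let $v$ be a first agent to reach level $t+1$. Every other agent fires in the interval $[\min_iT_t(i),\min_iT_{t+1}(i))$. These intervals are disjoint, so $\gamma\ge n-1$. Firing along a spanning in-tree, and then along an out-tree with the same root, completes a sweep with at most $2n-2$ events.

Now pass a token around a Hamiltonian cycle. Any $n$ consecutive holders include all agents, so the holder has level at least $t$ after $t(n-1)$ events. By (L2), $\gamma\le n-1$.

The bound $L\le E/\gamma$ holds by definition. Conversely, take a schedule with ratio close to $\gamma$ and list its events chronologically, one per round. This preserves all causal chains. Repeat the list and apply (L3). ■

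Set $R=11m$. We use two classical results.

- *Bronshtein's theorem* [19], [20]: For $0<\epsilon\le1$, the class of convex 2-Lipschitz functions on $[-R,R]^m$ that vanish at $0$ contains an $\epsilon$-net, in the uniform norm, with at most $2^{C\epsilon^{-m/2}}$ elements.
- *John's theorem* [21]: The largest-volume ellipsoid $e+W\mathbb B$ in a convex body $S\subset\mathbb R^m$ satisfies $S\subset e+mW\mathbb B$.

The algorithm has a parameter $0<\eta<1/(10n)$ and runs in stages. The common state at stage $t$ is a center $c_t$, an invertible zoom matrix $A_t$, and a scale $s_t$. Initially $c_0=0$, $A_0=rI$, $s_0=2n\Gamma r$, and $\xi_i(-1)=0$. Put $\omega=\eta/(nR\sqrt m)$.

*Encoder.* Agent $i$ chooses $g_i(t)\in\partial f_i(c_t)$ and applies a matrix version of the encoder in [1], [3]:

$$z_i(t)=Q\!\left(\frac{A_t^T(g_i(t)-\xi_i(t-1))}{\omega s_t}\right),\qquad \xi_i(t)=\xi_i(t-1)+\omega s_tA_t^{-T}z_i(t).\tag{2}$$

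It also forms the Lipschitz envelope

$$\psi_i(u)=\inf_{u'}\left\{\frac{f_i(c_t+A_tu')-f_i(c_t)-g_i(t)^TA_tu'}{s_t}+2\|u-u'\|\right\}.\tag{3}$$

This function is convex and 2-Lipschitz, and $\psi_i(0)=0$. The agent selects $\hat\psi_i$ within $\eta/(2n)$ of $\psi_i$ from a fixed Bronshtein net. Its *stage-$t$ packet* consists of $z_i(t)$ and the index of $\hat\psi_i$.

*Decoder.* An agent holding all packets up to stage $t$ computes

$$\Phi(u)=\sum_i\left(\hat\psi_i(u)+\frac{\xi_i(t)^TA_tu}{s_t}\right),\qquad S=\Big\{u\in R\mathbb B:\Phi(u)\le\min_{R\mathbb B}\Phi+3\eta\Big\}.$$

It finds the John ellipsoid $e+W\mathbb B$ of $S$, with $W$ symmetric positive definite, and sets

$$c_{t+1}=c_t+\frac{A_te}{1+5\eta},\qquad A_{t+1}=\frac{A_tW}{1+5\eta},\qquad s_{t+1}=10n\eta\,s_t.\tag{4}$$

*Forwarding.* A reference schedule is fixed in advance. On reaching level $t$ in it, an agent takes $c_t$ as its estimate and creates its stage-$t$ packet. At each of its events, its message consists of the packets it holds from stages $t-1$ and $t$, where $t$ is its current level.

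*Trigger.* When time permits, the events of the reference schedule are assigned, in order, to disjoint slots of at least $\tau'$ rounds. The sender writes its message as an integer $\mu+\tau'\mu'$, with $0\le\mu<\tau'$ and $0\le\mu'<2^b$. In a slot starting at $\kappa_0$, it sends the word $\mu'$ in round

$$\min\{\kappa\ge\kappa_0:\ \mu\ge\tau'-1-(\kappa-\kappa_0)\}.\tag{5}$$

This decreasing threshold implements pulse-position coding. Receivers recover $\mu$ from the firing time, so one event distinguishes $\tau'2^b$ messages.

*Remark 1:* For the differentiable, $\theta_i$-strongly convex costs of [1], the bounds $r$ and $\Gamma$ can be found in finitely many rounds. Indeed,

$$\|x^*\|\le\frac{\|\nabla F(0)\|}{\sum_i\theta_i}\le\max_i\frac{\|\nabla f_i(0)\|}{\theta_i}.$$

The agents test $r=1,2,4,\dots$ in phases of $n$ rounds. An agent whose ratio exceeds $r$ floods an alarm, and the first silent phase fixes $r$. They then find $\Gamma$ in the same way. After this start-up, our convergence guarantees apply to every problem considered in [1].

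**Main results:** In Theorems 1 and 2, write

$$B=b+\log_2\lceil k/E\rceil+2,\qquad L=L(k,E).$$

*Theorem 1:* Under Assumptions 1 and 2, for all $k,E\ge1$ and $b\ge0$, a deterministic algorithm with at most $E$ events achieves

$$\varepsilon(k)\le\big(C_1B^{-2/m}\big)^{L}.\tag{6}$$

*Proof:* **Step 1: Contraction.** We show by induction that

$$\|A_t^{-1}(x^*-c_t)\|\le R,\qquad F-F^*\le s_t\ \text{ on }c_t+A_t\mathbb B.\tag{7}$$

Assumption 1 gives (7) for $t=0$. Assume it for $t$, and drop that index.

Choose $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. Define $u^*=A^{-1}(x^*-c)$ and

$$h_i(u)=\frac{f_i(c+Au)-f_i(x^*)-g_i^{*T}(c+Au-x^*)}{s},\qquad q_i=\frac{A^T(g_i-g_i^*)}{s}.$$

Each $h_i$ is convex and nonnegative. Since the $g_i^*$ sum to zero, $h=\sum_ih_i$ equals $(F(c+Au)-F^*)/s$. Hence $h(u^*)=0$, and $h_i\le h\le1$ on $\mathbb B$. As $q_i\in\partial h_i(0)$, it follows that $\|q_i\|\le1$.

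By (3),

$$\tilde h_i(u):=\psi_i(u)+h_i(0)+q_i^Tu=\inf_{u'}\{h_i(u')+q_i^T(u-u')+2\|u-u'\|\}.$$

Therefore

$$0\le\min_{u'}\{h_i(u')+\|u-u'\|\}\le\tilde h_i(u)\le h_i(u).\tag{8}$$

Let $\tilde h=\sum_i\tilde h_i$. Its minimum is $\tilde h(u^*)=0$. Equation (2) gives

$$\|A^T(\xi_i-g_i)\|\le\frac{\eta s}{2nR}.\tag{9}$$

Together with the accuracy of the net, this yields $|\Phi-\tilde h+h(0)|\le\eta$ on $R\mathbb B$. Consequently,

$$\{u\in R\mathbb B:\tilde h(u)\le\eta\}\subset S\subset\{u:\tilde h(u)\le5\eta\}.$$

By convexity, $h\le\eta$ on $(1-\eta)u^*+\eta\mathbb B$. Thus $S$ is a convex body containing both this ball and $u^*$.

Let $u\in S$. By (8), there are points $u_i$ with $\sum_i(h_i(u_i)+\|u-u_i\|)\le5\eta$. Write

$$\frac{u}{1+5\eta}=\frac1{1+5\eta}\,u_i+\frac{5\eta}{1+5\eta}\cdot\frac{u-u_i}{5\eta}.$$

Since $(u-u_i)/(5\eta)\in\mathbb B$, convexity gives $h_i(u/(1+5\eta))\le h_i(u_i)+5\eta$. Summing over $i$ gives $h(u/(1+5\eta))\le10n\eta$. This proves the second part of (7) for $t+1$.

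For the first part,

$$A_{t+1}^{-1}(x^*-c_{t+1})=6W^{-1}(u^*-e)-5W^{-1}\big((1-\eta)u^*-e\big).$$

Both $u^*$ and $(1-\eta)u^*$ lie in $S$, so John's theorem bounds the norm by $11m=R$.

**Step 2: Packet length.** Since $e+W\mathbb B\subset R\mathbb B$, we have $\|A_{t-1}^{-1}A_t\|\le R$. Using $\|q_i\|\le1$ at stages $t$ and $t-1$, and (9) at stage $t-1$, we obtain

$$\|A_t^T(g_i(t)-\xi_i(t-1))\|\le s_t+2Rs_{t-1}\le Rs_t/\eta.$$

At $t=0$, the left side is at most $r\Gamma\le s_0$. Thus the entries of $z_i(t)$ are $O(\eta^{-2})$, uniformly in $t$, and finitely many quantization levels suffice.

Packets therefore have a fixed length $O(\eta^{-m/2})$. A message contains at most $2n$ packets, whose origins and stages are determined by the reference schedule. It has at most $C_0\eta^{-m/2}$ bits.

**Step 3: Delivery.** We show by induction on $t$ that each agent $v$ holds all stage-$t$ packets at time $T_{t+1}(v)$. By the induction hypothesis, agent $i$ can create its packet at time $T_t(i)$. Consider a chain from $(i,T_t(i))$ to $(v,T_{t+1}(v))$. Its senders have level at least $t$ by (L1). They fire while $v$ has level at most $t$, so their levels are at most $t+1$ by (L2). Each of them therefore forwards the packet.

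Choose a reference schedule attaining $L$. If $E>k$, run it directly with $b$-bit messages. If $E\le k$, use (5) with $\tau'=\lfloor k/E\rfloor$. In both cases, an event distinguishes at least $2^{B-3}$ messages.

For $B\ge8$, take $\eta=(C_0/(B-4))^{2/m}$. If $10n\eta<1$, then (7) gives $\varepsilon(k)\le(10n\eta)^L$, which proves (6). In the remaining cases $B$ is bounded. Enlarging $C_1$ then makes the right side of (6) at least one, and the estimate $0$ suffices. ■

We next show that no triggering rule improves the leading exponent.

*Theorem 2:* Under Assumptions 1 and 2, for all $k,E\ge1$ and $b\ge0$,

$$\ln\frac1{\varepsilon^*(k,E,b)}\le\frac2mL\ln B+C_2\big(E\sqrt{\ln B}+\ln B\big).\tag{10}$$

This remains true if the costs are restricted to $C^\infty$ functions with

$$\frac{3\Gamma}{4nr}I\preceq\nabla^2f_i\preceq\frac{5\Gamma}{4nr}I.$$

*Proof:* By scaling, take $r=\Gamma=1$. We bound the average error under a finitely supported distribution of costs. We may therefore fix the seed and treat the algorithm as deterministic. We also make all agents silent from round $k$ on. Set

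$$M=\lceil\sqrt{\ln B}\rceil,\qquad J=\left\lceil\frac{2E+1}{M}\right\rceil,\qquad\Omega=4nM2^{(n+1)M},$$

$$\delta=\Omega^{-2},\qquad\nu=\lceil(2nMB\Omega^3)^{1/m}\rceil,\qquad K=\nu^m.$$

**Step 1: The costs.** Take a rooted tree of depth $JM+1$. The children of an internal node $w$ are the nodes $wy$ with $y\in\{0,\dots,n(\nu-1)\}^m$. At each internal node, agent $v$ has a label $a_v(w)\in\{0,\dots,\nu-1\}^m$. All labels are independent and uniform.

Let $X_v$ be the collection of $v$'s labels, and let $X_v(w)$ be those in the subtree rooted at $w$, including $w$. The labels determine a path from the root $w_0$: the node $w_{d+1}$ is the child of $w_d$ indexed by $\sum_va_v(w_d)$.

Fix a $C^\infty$ function $\chi$ that equals one on $\frac12\mathbb B$ and is supported in the open unit ball. Choose $C_\chi\ge1$ such that $\|\nabla_u^2(\chi(u)y^Tu)\|\le C_\chi\|y\|$ for all $u,y$. Put

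$$\varrho=\frac1{8C_\chi n\sqrt m\,\nu}.$$

Writing $|w|$ for the depth, define centers by $o_{w_0}=0$ and $o_{wy}=o_w+2\varrho^{|w|+1}y$. The *ball of $w$* is the open ball of radius $\varrho^{|w|}$ about $o_w$. The balls of the children of $w$ are disjoint and lie within distance $\varrho^{|w|}/2$ of $o_w$. Define

$$f_v(x)=\frac{\|x\|^2}{2n}-\sum_{w\text{ internal}}2\varrho^{2|w|+1}\chi(u_w)\,a_v(w)^Tu_w,\qquad u_w=\frac{x-o_w}{\varrho^{|w|}}.\tag{11}$$

The Hessian of the term indexed by $w$ has norm at most $1/(4n)$ and vanishes outside the shell $1/2<\|u_w\|<1$. These shells are pairwise disjoint, so the stated Hessian bounds hold. The gradient of the sum in (11) vanishes on the unit sphere. Hence $\|\nabla f_v\|\le5/(4n)\le1$ on $\mathbb B$.

At $x=o_{w_{JM+1}}$, only path nodes contribute, and

$$\nabla F(x)=x-\sum_{d=0}^{JM}(o_{w_{d+1}}-o_{w_d})=0.$$

This point is therefore $x^*$. It lies in the ball of every path node, and Assumption 1 holds.

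**Step 2: Plans and epochs.** Let $\tau=\lceil k/E\rceil$, and divide time into frames of $\tau$ rounds. Agent $v$ *revises* at time $\kappa$ if a frame starts then, or if $v$ or one of its in-neighbors fired in round $\kappa-1$.

At a revision, its *plan* states when it would next fire in the current frame, and with which word, if its in-neighbors stayed silent. If it would not fire, the plan is "none". Recording the position within the frame, a plan has at most $\tau2^b+1\le2^B$ values. In every round, each agent acts according to its latest plan. Plans are used only in the analysis and are not transmitted.

A *step* is a time at which someone revises. There are at most $E+k/\tau+1\le2E+1$ steps up to time $k$. The plans made before a step determine its time and all earlier events.

The *pattern* of a step consists of the set of agents that fired in the preceding round and a flag indicating whether a frame starts. Group the first $JM$ steps into $J$ *epochs* of $M$ steps. An epoch has at most $2^{(n+1)M}$ possible patterns $\sigma$.

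Each $\sigma$ defines a schedule on times $0,\dots,M-1$, in which the agents recorded at step $l+1$ fire in round $l$. Let $\ell(\sigma)\le M-1$ be the largest level in this schedule. Start with $d=0$, and increase $d$ by $\ell(\sigma)+1$ after an epoch with pattern $\sigma$.

By (L2) and (L3), such an epoch adds at least $\ell(\sigma)-1$ sweeps to the actual schedule. The actual schedule has at most $L$ sweeps, so after all $J$ epochs

$$d\le\min\{L+2J,\ JM\}.\tag{12}$$

The *history* between epochs consists of all plans made so far and all labels at $w_0,\dots,w_{d-1}$. A given history occurs exactly when each agent has the prescribed labels and responds to the prescribed receptions with the prescribed plans. Its set of inputs is thus a product set. Conditionally on the history, the $X_v$ are independent and uniform on their factors.

The *deficiency* of a random collection of $N$ labels is $N\ln K$ minus its entropy, which is its relative entropy from the uniform law. Call a history *good* if, conditionally on it, every $X_v(w_d)$ has deficiency at most $\delta$. The empty history is good. We will prove that

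$$\Pr(\text{next history is good}\mid\text{current history})\ge\tfrac12\tag{13}$$

whenever the current history is good.

**Step 3: One prescribed pattern.** Condition on a good history and fix any pattern $\sigma$. We do not condition on $\sigma$ being the actual pattern. Instead, on every input consistent with the history, we simulate the epoch as though its pattern were $\sigma$.

In this simulation, an agent designated to fire does so at the position, and with the word, in its latest plan. The flags identify the frames. An agent designated to revise reconstructs its receptions and the current time from the flags, its own plans, and the plans executed by its in-neighbors. It then computes its plan. If these data are inconsistent, the plan is "none".

The simulated plan at $(v,l)$ is a function of $X_v$ and of earlier simulated plans at points $(j,l')\leadsto(v,l)$. Here, and throughout this step, causality and levels refer to the schedule of $\sigma$.

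Let $Y_t$ consist of all simulated plans of level below $t$ and all labels at $w_d,\dots,w_{d+t-1}$. By (L1), these plans depend on no other simulated plans, so each value of $Y_t$ defines a product set. Call $Y_t$ good if, given $Y_t$, every $X_v(w_{d+t})$ has deficiency at most $\delta$. Thus $Y_0$ is good. We claim that, for $0\le t<M$,

$$\Pr(Y_t\text{ is good and }Y_{t+1}\text{ is not})\le2n/\Omega.\tag{14}$$

Condition on a good value of $Y_t$, put $w=w_{d+t}$, and fix an agent $v$. Suppose first that $v$ makes a plan of level $t$, and let $(v,l)$ be its last one. Since $T_t(v)\le l<T_{t+1}(v)$, some agent $i\ne v$ has no level-$t$ plan in the causal past of $(v,l)$. Let $P$ be the list of all level-$t$ plans in this past, including the plan at $(v,l)$. If $v$ makes no plan of level $t$, take any $i\ne v$ and let $P$ be empty. Define

$$V=\big(P,\ (a_j(w))_{j\ne i}\big).$$

Each value of $V$ again defines a product set, with two properties.

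- Conditioning on $V$ adds no constraint on $X_i$, so the law of $X_i$ is unchanged.
- Conditioning on $V$ imposes on $X_v$ exactly the constraints that $Y_{t+1}$ imposes. Hence $X_v$ has the same law given $V$ as given $Y_{t+1}$.

Let $Z$ be the collection of $v$'s labels strictly below $w$, and let $N$ be their number. The list $P$ has at most $nM$ entries. Independence across agents and the goodness of $Y_t$ give

$$\mathbf H(Z\mid V)\ge\mathbf H(Z\mid a_v(w))-nMB\ge N\ln K-\delta-nMB.$$

Let $\Delta_y(V)$ be the deficiency of $X_v(wy)$ given $V$. By subadditivity of entropy,

$$\mathbb E\sum_y\Delta_y(V)\le\delta+nMB\le2nMB.$$

The expected number of children with $\Delta_y(V)>\delta$ is therefore at most $2nMB/\delta$.

Given $V$, the index of the next path node is $a_i(w)$ plus a fixed vector. The label $a_i(w)$ still has deficiency at most $\delta$. By Pinsker's inequality, its law is within $\sqrt\delta$ of uniform in total variation. Thus the probability that the path enters a child with $\Delta_y(V)>\delta$ is at most

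$$\sqrt\delta+\frac{2nMB}{\delta K}\le\frac2\Omega.$$

Summing over $v$ proves (14).

**Step 4: The actual pattern.** Sum (14) over all $t<M$ and all patterns. The total is at most

$$2^{(n+1)M}M\cdot\frac{2n}{\Omega}=\frac12.$$

With probability at least $1/2$, therefore, $Y_{\ell(\sigma)+1}$ is good for every $\sigma$ simultaneously.

Take an input with this property, and let $\sigma$ be its actual pattern. Its simulated and actual plans coincide. Another input consistent with the current history produces these simulated plans if and only if it produces these actual plans. This follows by induction over the steps, because earlier plans determine the time, pattern, and receptions of the next step.

The product set defined by $Y_{\ell(\sigma)+1}$ is thus exactly the set defined by the next actual history. That history is good, which proves (13).

**Step 5: The final error.** By (13), the final history is good with probability at least $2^{-J}$. Condition on such a history and on all $X_v$ with $v\ne2$. This fixes $x_1(k)$ and leaves $a_2(w_d)$ within $\sqrt\delta$ of uniform.

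The point $x_1(k)$ lies in the ball of at most one child of $w_d$. With probability at least $1-1/K-\sqrt\delta\ge1/2$, it lies outside the ball of $w_{d+1}$. Since $\|x^*-o_{w_{d+1}}\|\le\varrho^{d+1}/2$, we then have $\|x_1(k)-x^*\|\ge\varrho^{d+1}/2$. Strong convexity and (12) give

$$\mathbb E[F(x_1(k))-F^*]\ge\tfrac38\,\mathbb E\|x_1(k)-x^*\|^2\ge\tfrac3{64}\,2^{-J}\varrho^{2(L+2J+1)}.$$

Finally, $\ln(1/\varrho)\le\frac1m\ln B+CM$, $L\le E$, and $J\le3E/M+1$. Taking logarithms proves (10). ■

We can now identify the optimal linear rate. An algorithm has *event frequency $p$* if it always uses at most $\lceil pk\rceil$ events in the first $k$ rounds, for every $k$. Let $\mathcal R(p,b)$ be the supremum of $\liminf_{k\to\infty}k^{-1}\ln(1/\varepsilon(k))$ over these algorithms.

*Theorem 3:* Let Assumptions 1 and 2 hold, with the graph and $m$ fixed.

1) For $p\in(0,1]$ and $b\ge0$, put $B_p=b+\log_2\lceil1/p\rceil+2$. Then $\mathcal R(p,b)\ge C_3^{-1}p\ln B_p$, and

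$$-C_3\le\frac{\mathcal R(p,b)}p-\frac{2}{m\gamma}\ln B_p\le C_3\sqrt{\ln B_p}.\tag{15}$$

2) For fixed $a>0$ and $b\ge0$, the least $E$ with $\varepsilon^*(k,E,b)\le k^{-a}$ is

$$\left(\frac{am\gamma}{2}+o(1)\right)\frac{\ln k}{\ln\ln k}\qquad(k\to\infty).\tag{16}$$

*Proof:* Apply Theorem 2 with $E=\lceil pk\rceil$. Since $B\le B_p$ and $L\le E/\gamma$, this gives the upper bound in (15).

For the lower bound, repeat a finite reference schedule whose ratio is arbitrarily close to $\gamma$. Assign event $j=0,1,\dots$ to the slot $[\lfloor j/p\rfloor,\lfloor(j+1)/p\rfloor)$, and use (5) with $\tau'=\lfloor1/p\rfloor$. Exactly $\lceil pk\rceil$ slots start before time $k$, so the event frequency is $p$. The proof of Theorem 1 gives a contraction by $C_1B_p^{-2/m}$ per sweep whenever this factor is below one. Together with $\mathcal R\ge0$, this proves the lower bound in (15).

Alternatively, fix $\eta=1/(20n)$, so that messages have constant length. Send them one bit per slot, firing for one and staying silent for zero. The scale halves in each sweep, so $\mathcal R(p,b)\ge p/C$ for all $p$ and $b$. Combining this with (15) gives $\mathcal R(p,b)\ge C_3^{-1}p\ln B_p$.

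For part 2), fix $\epsilon\in(0,1)$ and let $E$ be the integer part of $(1\pm\epsilon)\frac{am\gamma}2\ln k/\ln\ln k$. Then $\ln B\sim\ln\ln k$, and $L\sim E/\gamma$ by Lemma 1. Theorems 1 and 2 give $\ln(1/\varepsilon^*)\sim(1\pm\epsilon)a\ln k$. Since $\varepsilon^*$ is nonincreasing in $E$, (16) follows. ■

*Remark 2:* If each $f_i$ is $\theta_i$-strongly convex, then

$$\sum_i\|x_i(k)-x^*\|^2\le\frac{2n}{\sum_i\theta_i}\max_i\big(F(x_i(k))-F^*\big).$$

Our algorithm thus gives the same exponent for the quantity bounded in [1, Theorem 2]. Step 5 shows that the converse also holds for this quantity. The converse concerns worst-case guarantees. Its costs depend on $k$, and it does not exclude faster eventual convergence on an individual smooth problem.

*Remark 3:* A deterministic algorithm with cost-independent firing times has exponent $O(pb)$. To see this, take $r=\Gamma=1$ and $f_i(x)=\|x-y_i\|^2/(2n)$, and vary only $y_2\in\mathbb B$. The minimizer ranges over a ball, while $x_1(k)$ takes at most $2^{b\lceil pk\rceil}$ values. For $b\ge1$, order $p$ is attained with fixed firing times by sending our messages one bit per event. For fixed $b\ge1$ and $p\to0$, event triggering therefore improves the best exponent by a factor of exact order $\ln\ln(1/p)$.

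**Example:** We give an analytic illustration in place of a simulation. Take $m=1$ and a directed ring of five agents with any additional links, balanced or not. Lemma 1 gives $\gamma=4$, so

$$\mathcal R(p,b)=\tfrac12\,p\ln B_p+O\big(p\sqrt{\ln B_p}\big).$$

With empty words ($b=0$), the optimal exponent is $(\frac12+o(1))\,p\ln\ln(1/p)$ as $p\to0$. For any fixed $b$, guaranteeing error $k^{-2}$ at a prescribed time $k$ takes $(4+o(1))\ln k/\ln\ln k$ events in the whole network.

**Conclusions:** The linear convergence guarantee of [1] has been extended, by a different algorithm, to unbalanced digraphs, nonsmooth convex costs, any finite word length, and any event frequency in $(0,1]$. For a fixed graph and dimension, the resulting exponent has the optimal order for all $p$ and $b$, and the optimal leading constant as $b+\log_2(1/p)\to\infty$. The algorithm uses the known graph and a large codebook, and its constants depend on $n$ and $m$. We make no claim of computational efficiency or of an advantage in high dimension. An efficient implementation and the exact second-order term in (15) remain open.
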